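# A Sharp Signal-to-Noise Threshold for Almost Sure Safety of Nondegenerate Diffusions under Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reciprocal control barrier function keeps a stochastic system safe with probability one, provided that the state is known exactly. We study when this guarantee survives measurement noise. We consider a smooth input-affine system with nondegenerate process noise and a sensor observed in white noise. The safe set $\{h>0\}$ is bounded and connected, and $h$ has relative degree one on its boundary. If the sensor signal grows more slowly than $1/h$, no output feedback with locally integrable input is safe with probability one. If the signal is $1/h$ times a Lipschitz function, the answer depends on the least boundary value of a signal-to-noise ratio. For inputs in $L^p_{\rm loc}$, safety with probability one is achievable above a universal constant $a_p$ and impossible below it. This constant is the point where the relative entropy rate of a noisily observed Bessel process crosses $\min(p,2)/2$. We prove $1\le a_1\le\sqrt{\pi/2}<\sqrt2\le a_2\le\sqrt\pi$, and that continuous inputs have the threshold $a_2$. Thus some sensors permit safety with locally finite fuel but not with locally finite energy. The case of equality is left open.

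## 1 Introduction

Control barrier functions (CBFs) turn a safety requirement into an inequality on the input. For diffusions, the strongest such requirement is safety with probability one. Clark [1] proposed reciprocal and zeroing CBFs for this purpose, and Wang et al. [2] pointed out the role of unbounded inputs. Nishimura and Hoshino [3] introduced almost sure reciprocal and zeroing CBFs, with a compensator that diverges at the boundary of the safe set. So, Clark and Fan [4] showed that the zeroing condition of [1] is insufficient and that the rate of divergence matters.

These designs evaluate a singular function at the exact state. For noisy outputs, existing methods use a bound on the estimation error [1] or impose barrier conditions on a belief [5,6]. They certify a tolerated risk and leave open whether the risk can be zero. Known information limits for control concern stabilization or an average cost [7,8], which do not detect a single contact with the boundary. To our knowledge, no sharp condition is known for safety with probability one under noisy measurements.

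The closest mathematical work lies outside control. Davis and Monroe [9] showed that a square-root signal started at a random time makes the law of a Wiener process singular when its amplitude is large, but not when it is small. The same transition underlies Gaussian multiplicative chaos [10,11]. We borrow from these works the comparison between accumulated evidence and the number of possible locations. In our problem, however, the signal is random, detection must precede the singularity, and the controller changes the signal that it observes.

This paper makes three contributions. First, we define universal constants $a_p$ through a scalar filtering problem. Second, we prove that one boundary point with signal-to-noise ratio below $a_p$ defeats every output feedback with input in $L^p_{\rm loc}$. Third, we prove that safe laws exist, and are dense, when the ratio exceeds $a_p$ on the whole boundary. For $p<2$, the third result assumes that $h$ times the sensor signal is Lipschitz. All results assume nondegenerate process noise, a bounded connected safe set, and relative degree one. Full actuation and observability are not required.

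Section 2 specifies the system, and Section 3 explains the threshold on a scalar example. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notations

We write $L_Fh=(\partial h/\partial x)F$ and $a\wedge b=\min(a,b)$. The expectation of $\Phi$ over an event $\Gamma$ is $\mathbb E[\Phi;\Gamma]$. The letter $C$ denotes constants that may change from line to line. The process $R$ is a three-dimensional Bessel process started at zero, that is, the norm of a three-dimensional Wiener process.

### 2.2 Target system, output feedback, and solutions

We consider
$$dX_t=\{f(X_t)+g(X_t)u_t\}dt+\sigma(X_t)dW_t,\qquad dY_t=s(X_t)dt+dV_t,\tag{1}$$
where $X_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Y_t\in\mathbb R^l$ and $Y_0=0$. The safe set is $\chi=\{h>0\}$, and the sensor $s:\chi\to\mathbb R^l$ is continuous. The standard Wiener processes $W,V$ and the initial state $X_0\in\chi$ are independent. The law of $X_0$ is given and may be a point mass. A smooth pre-input as in [3] can be included in $f$.

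We assume throughout:

- **(A1)** The maps $f,g,\sigma,h$ are smooth, $\chi$ is bounded and connected, and $\partial\chi=\{h=0\}$.
- **(A2)** The matrix $\sigma\sigma^T$ is positive definite on $\bar\chi$.
- **(A3)** $L_gh\ne0$ on $\partial\chi$.

Values far from $\bar\chi$ are irrelevant, so we take $f,g,\sigma$ compactly supported. Set $B=1/h$, $\tau_r=\inf\{t:h(X_t)\le r\}$ and $\tau=\lim_{r\downarrow0}\tau_r$.

A *law* is a measurable non-anticipating functional $u_t=u_t(Y)$. Let $\mathbb Q$ be the reference measure under which $Y$ is a Wiener process independent of $(X_0,W)$. For $1\le p<\infty$, the class $\mathcal U_p$ consists of the laws whose paths are $\mathbb Q$-a.s. in $L^p_{\rm loc}$. The class $\mathcal U_\infty$ consists of the laws whose paths are $\mathbb Q$-a.s. continuous. After identifying laws that agree almost everywhere, each class is complete for the metric
$$\sum_{T=1}^\infty2^{-T}\,\mathbb E_{\mathbb Q}\big[1\wedge\|u-u'\|_{L^p[0,T]}\big].\tag{2}$$
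Truncation shows that laws bounded by a constant are dense.

Under $\mathbb Q$, the state equation has a unique strong solution. For $t<\tau$, put
$$Z_t^u=\exp\Big(\int_0^ts(X)^TdY-\frac12\int_0^t|s(X)|^2dt'\Big).$$
Girsanov's theorem up to the times $\tau_r$ gives a weak solution of (1) up to $\tau$, unique in law. Its measure $\mathbb P^u$ satisfies
$$\mathbb P^u[\Gamma,\ \vartheta<\tau]=\mathbb E_{\mathbb Q}[Z^u_\vartheta;\ \Gamma,\ \vartheta<\tau]\tag{3}$$
for bounded stopping times $\vartheta$ and $\Gamma\in\mathcal F_\vartheta$. Here $\mathcal F_t$ is generated by $(X_0,W,Y)$ up to time $t$. We call $u$ *safe* if $\mathbb P^u[\tau=\infty]=1$.

## 3 Motivating Example

### 3.1 Exact measurements and bounded sensors

The scalar example in [3] is $dX_t=u_tdt+c\,dW_t$, with $c>0$ and a boundary that we place at zero. The state feedback $u=c^2/X$ makes $X/c$ a three-dimensional Bessel process, which never reaches zero.

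Suppose instead that the controller sees a bounded sensor in white noise. On a finite horizon, the closed loop is then equivalent in measure to one in which $u$ is independent of $W$. The boundary is therefore reached with positive probability. The sensor, like the compensator, has to diverge.

### 3.2 Trying a reciprocal sensor

Take $c=1$ and $s(x)=a/x$. The following count is only a heuristic for the results below.

At time $\delta$ before a collision, the state has size $\sqrt\delta$. Each logarithmic time scale contributes the same amount of evidence, say $I(a)$. A test that recognizes the approach thus has false alarm probability about $\delta^{I(a)}$ in each of $1/\delta$ time slots. When $I(a)>1$, false alarms disappear as $\delta\to0$.

When $I(a)<1$, false alarms are numerous, but responding to all of them may be affordable. A response moves the state by $\sqrt\delta$ in time $\delta$, so the responses contribute about $\delta^{I(a)-p/2}$ to $\int|u|^pdt$. This suggests the threshold $I(a)=(p\wedge2)/2$.

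## 4 Main Claim

### 4.1 Definition of the critical ratio

Viewed backward from its first zero, a Wiener process looks like $R$. In logarithmic time,
$$\varrho_\ell=e^{\ell/2}R_{e^{-\ell}}$$
is the norm of a stationary three-dimensional Ornstein–Uhlenbeck process. For $a>0$, consider the observation
$$d\eta_\ell=a\varrho_\ell^{-1}d\ell+d\beta_\ell,\qquad\eta_0=0,$$
where $\beta$ is an independent Wiener process. Let $\Lambda_\ell$ be the density of the law of $\eta|_{[0,\ell]}$ with respect to Wiener measure, evaluated at $\eta$.

**Lemma 1.** *The limit $I(a)=\lim_{\ell\to\infty}\ell^{-1}\mathbb E\log\Lambda_\ell$ exists. Moreover, $\ell^{-1}\log\Lambda_\ell\to I(a)$ in probability, and almost surely along the integers. The function $I(a)/a^2$ is nondecreasing, with values in $[1/\pi,1/2]$.*

**Definition 1.** For $p\in[1,\infty]$, the *critical ratio* is
$$a_p=\sup\{a>0:\ I(a)<(p\wedge2)/2\}.$$

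Since $I$ is strictly increasing, $I(a)<(p\wedge2)/2$ for $a<a_p$, and $I(a)>(p\wedge2)/2$ for $a>a_p$. Lemma 1 also gives
$$\sqrt p\le a_p\le\sqrt{\pi p/2}\quad(1\le p\le2),\qquad a_p=a_2\quad(p\ge2).\tag{4}$$

### 4.2 Sensors that exclude almost sure safety

One weak boundary point is enough to defeat every law.

**Theorem 1.** *Assume (A1)–(A3) and let $p\in[1,\infty]$. Suppose that, for some $x_*\in\partial\chi$,*
$$\lim_{x\to x_*}h(x)s(x)=\kappa_*,\qquad|\kappa_*|<a_p|L_\sigma h(x_*)|.$$
*Then $\mathbb P^u[\tau\le\zeta]>0$ for every $u\in\mathcal U_p$ and every finite stopping time $\zeta>0$ of $Y$. In particular, every such law fails with positive probability on every horizon.*

**Remark 1.** The stopping time makes it unnecessary for the law to be integrable under $\mathbb Q$. If its paths are in $L^p_{\rm loc}$ only in closed loop, switch it off at $\zeta=1\wedge\inf\{t:\int_0^t|u|^p\ge1\}$ and apply the theorem. Randomized laws are covered by conditioning on their independent seed.

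### 4.3 Sensors that permit almost sure safety

The same constant suffices in the other direction.

**Theorem 2.** *Assume (A1)–(A3), and let $p\in[1,\infty]$ and $a>a_p$. Suppose that each boundary point has a neighborhood $O$ and a unit vector $w\in\mathbb R^l$ such that*
$$h(x)\,w^Ts(x)\ge a|L_\sigma h(x)|,\qquad x\in O\cap\chi.$$
*If $p<2$, suppose also that $hs$ is Lipschitz on $\chi$. Then the safe laws form a dense $G_\delta$ subset of $\mathcal U_p$.*

For a safe law, (3) gives $\mathbb P^u\ll\mathbb Q$ on finite horizons. Its input therefore has the stated regularity in closed loop too. The next two statements follow directly from Theorems 1 and 2.

**Corollary 1.** *Assume (A1)–(A3). Let $s=\kappa B$ with $\kappa:\bar\chi\to\mathbb R^l$ Lipschitz, and set*
$$\mathrm{SNR}=\min_{x\in\partial\chi}\frac{|\kappa(x)|}{|L_\sigma h(x)|}.$$
*Then $\mathcal U_p$ contains a safe law if $\mathrm{SNR}>a_p$, and contains none if $\mathrm{SNR}<a_p$.*

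**Corollary 2.** *Assume (A1)–(A3). If $hs\to0$ at some boundary point, no law in $\mathcal U_1$ is safe. If $s=\kappa B^q$ with $q>1$, where $\kappa$ is continuous on $\bar\chi$ and nowhere zero on $\partial\chi$, there is a safe law with continuous input.*

**Remark 2.** For $p\ge2$, the proof of Theorem 2 repeatedly adds a likelihood test that triggers an inward push. For $p<2$, this test may give too many false warnings. Each warning then briefly activates a feedback through Page's cumulative sum statistic [12]. This feedback holds the state off the boundary until the danger is confirmed. The final law comes from Baire's theorem, so we do not obtain a closed formula for it.

## 5 Examples

### 5.1 The scalar system again

Consider $dX_t=u_tdt+c\,dW_t$ on $\chi=(0,1)$, with $h=x(1-x)$. Suppose that the reciprocal barrier is measured as $B(X_t)dt+c'dV_t$, with $c'>0$. Dividing the measurement by $c'$ gives $\mathrm{SNR}=1/(cc')$. Corollary 1 and (4) yield the following.

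| Product of noise levels | Conclusion |
|---|---|
| $cc'<1/\sqrt\pi$ | A safe law with continuous input exists. |
| $cc'<\sqrt{2/\pi}$ | A safe law with locally integrable input exists. |
| $cc'>1/\sqrt2$ | No law with locally finite energy is safe. |
| $cc'>1$ | No law with locally integrable input is safe. |

For $cc'=3/4$, safety with probability one is achievable, but not by any locally square-integrable input.

### 5.2 Confinement of a Brockett integrator

Take the input fields $g_1=(1,0,x_2)^T$ and $g_2=(0,1,-x_1)^T$ used in [3], now with $\sigma$ equal to $c>0$ times the identity. Put $r=(x_1^2+x_2^2)^{1/2}$. Let $\chi$ be the solid torus defined by
$$h=1-(r-2)^2-x_3^2,$$
smoothed near the $x_3$-axis. On its boundary,
$$|L_gh|^2=4(r-2)^2+4r^2x_3^2>0,\qquad|L_\sigma h|=2c.$$
For the scalar measurement $B(X_t)dt+c'dV_t$, we get $\mathrm{SNR}=1/(2cc')$. If this exceeds $a_2$, a safe law with continuous input exists, although the sensor reports only the value of $B$. In contrast, measuring all three coordinates in white noise never permits a safe law, however small the positive noise level is.

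## 6 Concluding Remarks

For nondegenerate diffusions with relative degree one, we identified the sensor strength at which safety with probability one becomes possible. The reciprocal barrier gives the critical growth, and the critical ratio depends only on the integrability of the input. We have not decided the case $\mathrm{SNR}=a_p$, and we know no closed form for $a_p$. Degenerate process noise and finite-dimensional controllers near the threshold also remain to be studied.

## Appendix: Proofs

Standard facts of stochastic calculus are taken from [13].

### A.1 Proof of Lemma 1

We have $\mathbb E\varrho_0^{-1}=\sqrt{2/\pi}$ and $\mathbb E\varrho_0^{-2}=1$. The innovations formula [14, Ch. 7] gives
$$\log\Lambda_\ell=a\int_0^\ell\pi_r\,d\bar\beta_r+\frac{a^2}2\int_0^\ell\pi_r^2dr,\qquad\pi_r=\mathbb E\big[\varrho_r^{-1}\,\big|\,\eta|_{[0,r]}\big],$$
where $\bar\beta$ is a Wiener process. By Jensen's inequality, $2/\pi\le\mathbb E\pi_r^2\le1$. An observation with smaller $a$ can be produced from $\eta$ by scaling it and adding independent noise. Hence $\mathbb E\pi_r^2$ is nondecreasing in $a$.

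We use Barron's theorem [15]. Suppose that a stationary ergodic sequence in a standard Borel space has joint densities with respect to an i.i.d. probability law. Then its normalized log density converges almost surely to its relative entropy rate. This applies to the increment paths of $\eta$ over successive unit intervals, because $\varrho$ and the increments of $\beta$ are jointly mixing. Finally, $\mathbb E|\log\Lambda_\ell-\log\Lambda_{\lfloor\ell\rfloor}|\le a+a^2/2$, which handles real $\ell$. ∎

### A.2 Normalization and a Brownian model

Replace $h$ by a smooth defining function that, near $\partial\chi$, equals the signed distance to $\partial\chi$ in the metric $(\sigma\sigma^T)^{-1}$. The ratio of the new function to the old one is smooth and positive on $\bar\chi$. The hypotheses persist, after slightly decreasing $a$ in Theorem 2. We may therefore assume $|L_\sigma h|=1$ near $\partial\chi$. There,
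$$dh(X_t)=b_tdt+dN_t,\qquad|b_t|\le C(1+|u_t|),\tag{5}$$
where $N$ is a continuous martingale orthogonal to $V$, with $d\langle N\rangle_t=dt$.

Let $\xi$ be a scalar Wiener process started at $r>0$, let $T_0$ be its first zero, and put $t_k=(1-e^{-k})T_0$. We use two classical facts.

**(B1)** Given $T_0=t$, the reversed path $(\xi_{t-t'})_{t'\le t}$ has the law of the norm of a three-dimensional Brownian bridge from zero to a point of norm $r$ [13]. By the Gaussian transition formula, its law on $[0,t/2]$ has density at most $2^{3/2}e^{r^2/(2t)}$ with respect to that of $R$. This bound is less than $5$ if $t\ge r^2$.

**(B2)** Almost surely,
$$\frac1k\int_0^{t_k}\xi_t^{-2}dt\to1,\qquad\liminf_{k\to\infty}\frac1k\log\min_{[0,t_k]}\frac\xi r\ge-\frac12.$$
Through (B1), the first statement is the ergodic theorem for $\varrho^{-2}$. The second follows from $R_t/t^{1/2+\epsilon}\to\infty$ as $t\downarrow0$, for every $\epsilon>0$ [16].

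For a scalar observation $y$ and times $t'\le t''<t^*$, define
$$\Lambda(y;t',t'',t^*)=\mathbb E^R\exp\Big(\int_{t'}^{t''}\frac{a\,dy_t}{R_{t^*-t}}-\frac12\int_{t'}^{t''}\frac{a^2dt}{R_{t^*-t}^2}\Big),$$
where $\mathbb E^R$ averages over an independent copy of $R$. This functional is defined almost everywhere for Wiener measure. We evaluate it only on observations whose law on $[t',t'']$ is absolutely continuous with respect to that measure. It has the following properties.

- **(L1)** Its mean is one if $y$ is a Wiener process.
- **(L2)** It does not decrease when a nondecreasing process is added to $y$.
- **(L3)** If $\delta\le t^*-t''\le2\delta$, then $\Lambda(y;t',t'',t^*)\le3\Lambda(y;t',t'',t''+2\delta)$.
- **(L4)** Suppose that $y$ is a Wiener process plus an independent drift distributed as $a/R_{t^*-t}$. Then $\ell\mapsto\Lambda(y;t',t^*-(t^*-t')e^{-\ell},t^*)$ has the law of $(\Lambda_\ell)$.

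Property (L1) follows by conditioning on $R$, and (L2) from $a/R>0$. For (L3), the density of $R_{t^*-t''}$ is at most $2^{3/2}$ times that of $R_{2\delta}$, and $R$ is Markov. Property (L4) follows from the substitution $t=t^*-(t^*-t')e^{-\ell}$, $d\eta=(t^*-t)^{-1/2}dy$.

### A.3 Proof of Theorem 1

We may assume $p\le2$. Write $\kappa_*=a_0w$ with $|w|=1$ and $0\le a_0<a_p$. Choose $\epsilon>0$, $\lambda\in(0,1/4)$ and $\theta$ such that, with $a=a_0+\epsilon$,
$$I(a)+4\epsilon^2<\theta<\theta':=p/2-p\lambda.$$
We first show that events rare enough under pure noise are also rare before a collision.

**Lemma 2.** *Let $(\xi,V)$ be a standard $(1+l)$-dimensional Wiener process in some filtration, with $\xi_0=r$. On $[0,T_0)$, let $dY=s_tdt+dV$, where $s_t$ is progressive and $|\xi_ts_t-a_0w|\le\epsilon$. For $k\ge1$, let $A_k(t)$ be sets of paths, jointly measurable in $t$ and determined by the path up to time $(1-e^{-k})t$. Suppose that*
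$$r^{-2}\int_{r^2}^{2r^2}\mathbb Q[A_k(t)]\,dt\le\nu e^{-\theta'k},\qquad k\ge1.\tag{6}$$
*Then the probability that $T_0\in[r^2,2r^2]$ and $Y\in A_k(T_0)$ for some $k$ tends to zero with $\nu$, uniformly in $r$, $(s_t)$ and the sets.*

*Proof.* Enlarge the initial $\sigma$-field by the whole path $\xi$. The process $V$ remains a Wiener process. Define
$$Z_k=\exp\Big(\int_0^{t_k}s^TdY-\frac12\int_0^{t_k}|s|^2dt\Big),$$
$$\bar Z_k=\exp\Big(\int_{t_1}^{t_k}\frac a\xi\,w^TdY-\frac12\int_{t_1}^{t_k}\frac{a^2}{\xi^2}dt\Big),$$
$$\Pi_k=\frac{Z_k}{\bar Z_k}\,\Lambda(w^TY;t_1,t_k,T_0).$$
Given $\xi$, the signal is bounded on $[0,t_k]$. Weighting by $Z_k^{-1}$ therefore makes $Y$, conditionally on $\xi$, a Wiener process up to $t_k$. By (B1), averaging $\bar Z_k$ over $\xi$ given $T_0=t\ge r^2$ yields at most $5\Lambda(w^TY;t_1,t_k,t)$. The density of $T_0$ on $[r^2,2r^2]$ is at most $r^{-2}$. Hence
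$$\mathbb E\big[\Pi_k^{-1};\ T_0\in[r^2,2r^2],\ Y\in A_k(T_0)\big]\le5\nu e^{-\theta'k}.\tag{7}$$

We next bound $\Pi_k$. Since $w^Ts\le a/\xi$, property (L2) bounds its last factor by $\Lambda(y;t_1,t_k,T_0)$, where $dy=a\xi^{-1}dt+w^TdV$. By (B1), (L4) and Lemma 1, this bound is $e^{kI(a)+o(k)}$ almost surely.

With $q_t=s_t-\mathbf 1_{\{t\ge t_1\}}aw/\xi_t$, the other factor satisfies
$$\log(Z_k/\bar Z_k)=\int_0^{t_k}q^TdV+\frac12\int_0^{t_k}|q|^2dt.$$
By the exponential martingale inequality, outside an event of probability at most $e^{-M}$ this is bounded for all $k$ by
$$M+\int_0^{t_k}|q|^2dt\le M+a^2\int_0^{t_1}\xi^{-2}dt+4\epsilon^2\int_{t_1}^{t_k}\xi^{-2}dt.$$
By scaling, the laws of both bounds are independent of $r$. Thus (B2) shows that $\Pi=\sup_ke^{-\theta k}\Pi_k$ is tight, uniformly in the data. By (7), the probability in the lemma is at most
$$\mathbb P[\Pi>M]+5M\nu\sum_{k\ge1}e^{-(\theta'-\theta)k}.$$
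Choose $M$ large and then $\nu$ small. ∎

Now suppose, for contradiction, that $\tau>\zeta$ almost surely. Decreasing $\zeta$ and switching off the input afterward, we may assume $\int_0^\infty|u|^pdt\le1$. Choose a ball $O$ centered at $x_*$ on which (5) holds, and $\epsilon_1\in(0,1)$, such that
$$x\in O\cap\chi,\quad|h(x)-\xi|\le\epsilon_1\xi\quad\Longrightarrow\quad|\xi s(x)-a_0w|\le\epsilon.\tag{8}$$

*Step 1: a starting point with small input.* Choose a Lebesgue point $\bar t>0$ of $t\mapsto\mathbb E_{\mathbb Q}(1+|u_t|)^p$ with $\mathbb Q[\zeta>\bar t]>0$. As $r_0\to0$,
$$r_0^{p-2}\,\mathbb E_{\mathbb Q}\int_{\bar t}^{\bar t+8r_0^2}(1+|u|)^pdt+\mathbb Q[\bar t<\zeta\le\bar t+8r_0^2]\to0.\tag{9}$$
Fix $\nu_0>0$. For small $r_0$, there is a set of observation histories up to $\bar t$, of positive probability, on which $\zeta>\bar t$ and the conditional version of (9) is at most $\nu_0$.

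Given such a history, the following event has positive $\mathbb Q$-probability: $\tau>\bar t$, the state $X_{\bar t}$ lies in the concentric ball of half the radius of $O$, and $r:=h(X_{\bar t})\in(r_0,2r_0)$. To see this, take a smooth path $\phi$ in $\chi$ from $X_0$ to that open set. By (A2), adding the drift $-M(X-\phi)$ inside a thin tube around $\phi$ is an equivalent change of measure. For each fixed integrable input, variation of constants shows that the state then stays in the tube with probability tending to one as $M\to\infty$.

By (3), the resulting event also has positive $\mathbb P^u$-probability. We condition on the past on this event and shift $\bar t$ to zero.

*Step 2: absorbing the input into the noise.* With $b$ as in (5), define $D$ and $\xi$ by
$$\dot D=b-D/\xi^2,\qquad D_0=0,\qquad\xi=h(X)-D.$$
Then $d\xi=D\xi^{-2}dt+dN$. Let $\vartheta$ be the first time at which one of the following occurs:
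$$|D_t|=\epsilon_1\xi_t,\qquad\int_0^tD^2\xi^{-4}dt'=1,\qquad X_t\notin O,\qquad t=\zeta,\qquad t=3r^2.\tag{10}$$
Since $\vartheta\le\zeta<\tau$, the process $\xi$ is well defined and positive on $[0,\vartheta]$. Continue it after $\vartheta$ with the increments of one coordinate of $W$. Its first zero satisfies
$$T_0>\vartheta.\tag{11}$$

Replace the sensor signal after $\vartheta$ by $a_0w/\xi$, and evaluate $u$ and $\zeta$ on this continued observation. Nothing changes up to $\vartheta$. The drift of $\xi$ has energy at most one. It can be removed by an equivalent change of measure whose density has second moment at most $e$. Under the new measure, (8) puts us in the setting of Lemma 2.

*Step 3: the input is negligible on every scale.* For $\nu_1>0$, set
$$J_k(t)=\big((1-e^{1-k})t,\ (1-e^{-k})t\big],$$
$$A_k(t)=\Big\{\int_{J_k(t)}(1+|u|)\,dt'>\nu_1re^{-k(1/2+\lambda)}\Big\}\cup\{\zeta\in J_k(t)\}.$$
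For $t\in[r^2,2r^2]$, the interval $J_k(t)$ has length at most $Cr^2e^{-k}$. Each fixed time belongs to it for a set of such $t$ of measure at most $Cr^2e^{-k}$. The Markov and Hölder inequalities and Fubini's theorem bound the left side of (6) by
$$C\nu_1^{-p}e^{-\theta'k}r^{p-2}\,\mathbb E_{\mathbb Q}\int_0^{2r^2}(1+|u|)^pdt+Ce^{-k}\,\mathbb Q[\zeta\le2r^2].$$
Thus (6) holds with $\nu=C(1+\nu_1^{-p})\nu_0$.

By (B2) and scaling, there are $M$ and $c_0>0$, independent of $r$, with the following property. With probability at least $c_0$, we have $T_0\in[r^2,2r^2]$ and, for all $k\ge0$,
$$\min_{[0,t_k]}\xi\ge M^{-1}re^{-k(1/2+\lambda/8)},\qquad\Big|\int_0^{t_k}\xi^{-2}dt-k\Big|\le M+\lambda k/8.$$
Suppose in addition that no $A_k(T_0)$ occurs. For $t\in J_k(T_0)$ with $t\le\vartheta$, variation of constants gives
$$|D_t|\le C\nu_1r\sum_{j=1}^ke^{-j(1/2+\lambda)}e^{-(k-j)+\lambda k/4}\le C\nu_1re^{-k(1/2+3\lambda/4)}.$$
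Consequently, up to $\vartheta$,
$$|D|/\xi\le C\nu_1,\qquad\int D^2\xi^{-4}dt\le C\nu_1^2\sum_{k\ge1}e^{-\lambda k},\qquad\int|u|\,dt\le C\nu_1r.$$

Fix $\nu_1$ so small that the first two alternatives in (10) are excluded. Next fix $\nu_0$ so that the probability in Lemma 2 is less than $c_0/3$. Finally take $r_0$ so small that leaving $O$ within time $3r^2$, with $\int|u|\,dt\le C\nu_1r$, has probability less than $c_0/3$.

On the remaining event, whose probability is positive, neither $\zeta$ nor $3r^2$ precedes $T_0$. So no alternative in (10) occurs before $T_0$. This contradicts (11). ∎

### A.4 Warnings and alarms

We now work under the hypotheses of Theorem 2 and fix a horizon $T$. Since $a>a_p\ge1$, we can choose $1<a'<a$ and $0<\gamma<(a'-1)/2$.

Cover $\partial\chi$ by finitely many small open balls centered on it. To each ball $O$, attach a unit vector $w$ as in the theorem and a vector $v\in\mathbb R^m$ with $L_gh\,v=1$ at the center. This is possible by (A3). We take the balls so small that, on the doubled ball intersected with $\bar\chi$, equation (5) holds and $k=L_gh\,v$ satisfies
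$$\tfrac12\le k\le2,\qquad2ka'\ge(1+2\gamma)(1+k^2).\tag{12}$$
We also require $w^Ts\ge a/h$ on the doubled ball intersected with $\chi$.

Fix one ball $O$ and a bounded law $u$. The limit $X_\tau$ exists when $\tau<\infty$. Put
$$\Omega_O=\{\tau<T,\ X_\tau\in O\}.$$
Below, "with high probability" means that the exceptional probability tends to zero as $\delta\to0$.

**Lemma 3.** *Let $0<\theta<I(a)$. There are random sets $\mathcal W_\delta\subset\delta\mathbb N\cap(0,T]$ of warning times with the following properties. The event $\{t\in\mathcal W_\delta\}$ is determined by $Y$ up to $t$ and has $\mathbb Q$-probability at most $\delta^\theta$. Under $\mathbb P^u$, with high probability on $\Omega_O$, some warning lies in $[\tau-2\delta,\tau-\delta]$. Moreover, $\mathbb P^u[\tau=T]=0$.*

*Proof.* Choose $\epsilon_0\in(0,1)$ with $(1-\epsilon_0)I(a)>\theta$. Declare a grid time $t\ge\delta^{\epsilon_0}$ a warning if
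$$\Lambda(w^TY;\ t-\delta^{\epsilon_0},\ t,\ t+2\delta)\ge\delta^{-\theta}.$$
The bound under $\mathbb Q$ follows from (L1).

First apply this test to $dy=a\xi^{-1}dt+w^TdV$, where $\xi$ is a Wiener process independent of $V$. Condition on $T_0$ and take a grid time $t\in[T_0-2\delta,T_0-\delta]$. By (L3), (B1) and (L4), for small $\delta$ the probability of no warning at $t$ is at most
$$C\,\mathbb P[\Lambda_\ell<3\delta^{-\theta}],\qquad\ell\sim(1-\epsilon_0)\log(1/\delta).$$
This tends to zero by Lemma 1.

For system (1), fix a rational time $t'$ and work on $\{t'<\tau,\ X_{t'}\in O\}$. From $t'$ onward, let $\xi=h(X)$ until $X$ leaves $O\cap\chi$, and continue it with the increments of one coordinate of $W$. Its drift is bounded, so an equivalent change of measure on $[t',T]$ gives the preceding model. Such a change preserves convergence in probability.

If $X$ stays in $O$ during $[t',\tau]$, then $T_0=\tau$, and $w^TY-y$ is nondecreasing on $[t',\tau)$. The warning claim on this event follows from (L2). Countably many such events cover $\Omega_O$, which proves the claim. The same change of measure, applied to every ball, shows that $\tau$ has no atom at $T$. ∎

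The next lemma turns warnings into an alarm that is rarely false.

**Lemma 4.** *If $u\in\mathcal U_p$ is bounded, there are bounded laws $u^\delta\to u$ in $\mathcal U_p$ and stopping times $S=S_\delta$ of $Y$ such that*
$$\mathbb Q[S\le T]\to0,\qquad\liminf_{\delta\to0}\mathbb P^{u^\delta}[S<\tau\wedge T,\ X_S\in O]\ge\mathbb P^u[\Omega_O].$$

*Proof.* We use one observation in both cases. If $\mathbb Q[S\le T]\to0$, then (3) gives $\mathbb P^u[S\le\tau_r\wedge T]\to0$ for each $r>0$. Therefore
$$S\wedge\tau\to\tau\quad\text{in }\mathbb P^u\text{-probability on }\Omega_O.\tag{13}$$

If $p\ge2$, take $1<\theta<I(a)$ and $u^\delta=u$, and let $S$ be the first warning. Then $\mathbb Q[S\le T]\le T\delta^{\theta-1}$. Lemma 3 and (13) give the result.

Let $p<2$ and take $p/2<\theta<I(a)$. Introduce the scales
$$\omega=\delta^\epsilon,\quad H=\omega\sqrt\delta,\quad A=\omega H,\quad\mu=\frac1{\omega A},\quad z=\frac{\omega^{7/\gamma}}\mu,\quad\Delta=\omega^4z^2.$$
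Each of $H,A,1/\mu,z,\sqrt\Delta$ equals $\delta^{1/2+O(\epsilon)}$. We can thus fix $\epsilon>0$ so small that
$$\delta^\theta(A/\Delta)^p\to0,\qquad\delta A/\Delta\le\delta^{2/5},\qquad\delta^{2/3}\le\omega z.\tag{14}$$

*Step 1: the law.* Define
$$K_t=\max_{t'\le t}\{w^T(Y_t-Y_{t'})-\mu(t-t')\},\qquad S=\inf\{t:K_t=A\}.$$
Under $\mathbb Q$, the process $K$ is a reflected Wiener process with drift $-\mu$. Itô's formula for $e^{2\mu K}-2\mu K-1$ gives
$$\mathbb Q[S\le T]\le\frac{2\mu^2T}{e^{2/\omega}-2/\omega-1}\to0.$$
Let $G_t=1$ if a warning lies in $[t-4\delta,t]$, and $G_t=0$ otherwise. With the integrand set to zero at negative times, put
$$U_t=\frac1\Delta\int_{t-\Delta}^tG_{t'}K_{t'\wedge S}\,dt',\qquad u^\delta=u+v\dot U.$$
Then $0\le U\le A$ and $|\dot U|\le A/\Delta$. Moreover, $\dot U$ vanishes outside a set of expected length at most $5T\delta^\theta$ under $\mathbb Q$. By (14), $u^\delta\to u$ in $\mathcal U_p$.

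*Step 2: the approach to the boundary is undisturbed.* On the reference space, let $X$ and $X'$ be the states driven by $u$ and $u^\delta$, with exit times $\tau$ and $\tau'$. Set $\vartheta=S\wedge\tau_H\wedge T$, where $\tau_H$ refers to $X$. We work under $Z^u_\vartheta\,\mathbb Q$, which agrees with $\mathbb P^u$ up to $\vartheta$.

Let $\Phi$ be the flow of $gv$. In Itô's formula for $\Phi_{-U_t}(X'_t)$, the terms containing $\dot U$ cancel. The remaining coefficients differ from those of the equation for $X$ by $O(A)$. Gronwall's inequality gives $\mathbb E\sup_{t\le\vartheta}|X'_t-X_t|^2\le CA^2$. So, with high probability, up to $\vartheta$,
$$|X'-X|\le\sqrt\omega\,H,\qquad|s(X')-s(X)|\le C\sqrt\omega\,H\,h(X)^{-2}.$$
The second bound uses the Lipschitz property of $hs$.

The drift of $h(X)^{-2}$ is at least $h(X)^{-4}-C$. Hence $\mathbb E\int_0^\vartheta h(X)^{-4}dt\le H^{-2}+C$. It follows that $\int_0^\vartheta|s(X')-s(X)|^2dt\to0$, and therefore $Z^{u^\delta}_\vartheta/Z^u_\vartheta\to1$, in probability. By (3), uniformly in $\Gamma\in\mathcal F_\vartheta$,
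$$\mathbb P^{u^\delta}[\Gamma,\ \vartheta<\tau']\ge\mathbb P^u[\Gamma]-o(1).\tag{15}$$

Let $\Gamma$ be the event on which all of the following hold:

1. $\vartheta\le T-2\delta$, and $X'_\vartheta$ has distance at least $\delta^{1/4}$ from the complement of $O$.
2. $h(X')\ge H/2$ on $[0,\vartheta]$.
3. Either $\vartheta=S$, or $h(X'_\vartheta)\le2H$ and a warning lies in $[\vartheta-2\delta,\vartheta-\delta/2]$.

Since $H=o(\sqrt\delta)$, equation (5) gives $\tau-\tau_H\le\delta/2$ with high probability on $\Omega_O$. Together with Lemma 3 and (13), this yields $\liminf\mathbb P^u[\Gamma]\ge\mathbb P^u[\Omega_O]$.

In view of (15), it remains to work under $\mathbb P^{u^\delta}$ on $\Gamma\cap\{\vartheta<S\}$. We show that, with high probability there, the alarm occurs by time $\vartheta+\delta$, before the state leaves $O\cap\chi$.

*Step 3: the feedback holds the state until the alarm.* On this event, $G=1$ throughout $[\vartheta-\delta/2,\vartheta+\delta]$. While $X'\in O$, write
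$$dh(X')=b\,dt+L_gh(X')v\,dU+dN,$$
where $b$ is bounded independently of $\delta$. Put $k=L_gh(X'_\vartheta)v$ and
$$\xi_t=h(X'_\vartheta)+\int_\vartheta^tb\,dt'+N_t-N_\vartheta+k(K_t-K_\vartheta).$$
Let $\vartheta'$ be the first time after $\vartheta$ at which $t=S$ or one of the following occurs:

- (a) $|X'_t-X'_\vartheta|=\delta^{1/3}$;
- (b) $|\xi_t-h(X'_t)|=\sqrt\omega\,z$;
- (c) $\xi_t=z$;
- (d) $t=\vartheta+\delta$.

For small $\delta$, we have $h(X')\ge z/2$ on $[0,\vartheta']$ and $X'\in O$ on $[\vartheta,\vartheta']$. It suffices to show that each of (a)–(d) has vanishing probability at time $\vartheta'$.

For (a), the variation of $U$ on $[\vartheta,\vartheta']$ is at most $\delta^{2/5}$ by (14). The other contributions to the displacement are $O(\sqrt\delta)$ in probability.

For (b), we have
$$|\xi-h(X')|\le C\delta^{1/3}\delta^{2/5}+4\sup_{[\vartheta,\vartheta']}|U-K|.$$
The difference $|U_t-K_t|$ is bounded by the oscillation of $K$ on $[t-\Delta,t]$. Since $|s(X')|\le C/z$, Lévy's modulus of continuity for $V$ bounds this, with high probability, by
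$$C(\Delta/z+\mu\Delta+\sqrt\Delta/\omega)\le C\omega z.$$
By (14), the total error is at most $C\omega z<\sqrt\omega\,z$.

For (c), note that $dK\ge w^TdY-\mu\,dt$ and $a/h(X')\ge a'/\xi$ up to $\vartheta'$. Apart from a nondecreasing term, $\xi$ thus has drift at least $ka'/\xi-3\mu$, and its variance rate is $1+k^2$. By (12), the drift of $\xi^{-\gamma}$ is at most
$$-\frac{\gamma^2}2\xi^{-\gamma-2}+3\gamma\mu\,\xi^{-\gamma-1}\le C\mu^{\gamma+2}.$$
The probability of (c) is therefore at most
$$z^\gamma\{(2/H)^\gamma+C\delta\mu^{\gamma+2}\}=(2z/H)^\gamma+C\omega\to0.$$

For (d), positivity of $\xi$ and the bound $K\le A$ would force
$$N_t-N_\vartheta\ge-2H-C\delta-2A=-o(\sqrt\delta)$$
throughout an interval of length $\delta$. This has vanishing probability. ∎

### A.5 Proof of Theorem 2

Write
$$\Sigma_T(u)=\mathbb P^u[\tau>T]=\mathbb E_{\mathbb Q}[Z_T^u;\ \tau>T].$$

*Step 1: semicontinuity.* Let $u^j\to u$ in $\mathcal U_p$, with states $X^j$ and exit times $\tau^j$ on the reference space. While $|X^j-X|\le1$, the process
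$$e^{-C\int_0^t(1+|u|)dt'}\,|X^j_t-X_t|^2$$
has drift at most $C|u^j-u|$, for a suitable $C$. Localization then shows that $X^j\to X$ uniformly on $[0,T]$ in $\mathbb Q$-probability.

On $\{\tau>T\}$, the limiting path lies in a compact subset of $\chi$. Hence $Z_T^{u^j}\mathbf 1_{\{\tau^j>T\}}\to Z^u_T$ in probability on that event. For any events $\Gamma_j$ with $\mathbb Q[\Gamma_j]\to1$, Fatou's lemma gives
$$\liminf_j\mathbb E_{\mathbb Q}[Z^{u^j}_T;\ \tau^j>T,\ \Gamma_j]\ge\Sigma_T(u).\tag{16}$$
In particular, $\Sigma_T$ is lower semicontinuous.

*Step 2: response to an alarm.* There is $r_*>0$ such that, for each ball $O$, the flow of $gv$ started in $O$ stays in the doubled ball for time $r_*$. For a start in $O\cap\chi$, (12) shows that $h$ increases along this flow and ends above $r_*/2$. By (A2), there is $c_*>0$ such that the system with zero input, started in $\{h\ge r_*/4\}$, survives for time $T$ with probability at least $2c_*$.

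Take $u^\delta$ and $S$ from Lemma 4. Let $\psi\ge0$ be continuous on $\mathbb R$, supported in $[0,1]$, with integral one. On $\{S<T\}$, replace the input after $S$ by
$$\hat u^\delta_t=\frac{r_*}{\varepsilon}\,\psi\Big(\frac{t-S}\varepsilon\Big)v+\max\Big(0,1-\frac{t-S}\varepsilon\Big)u^\delta_S.$$
Elsewhere, put $\hat u^\delta=u^\delta$. This law is bounded, and it is continuous whenever $u^\delta$ is.

Condition on the past at $S$, on the event $\{S<\tau\wedge T,\ X_S\in O\}$. As $\varepsilon\to0$, the state on $[S,S+\varepsilon]$ follows the above flow, up to a change of time, uniformly in probability. The input is zero afterward. By Fatou's lemma, we can choose $\varepsilon=\varepsilon(\delta)$ such that
$$\mathbb P^{\hat u^\delta}[S<T<\tau]\ge c_*\,\mathbb P^{u^\delta}[S<\tau\wedge T,\ X_S\in O].$$
Since $\mathbb Q[S<T]\to0$, we still have $\hat u^\delta\to u$ in the metric (2). Applying (16) to the events $\{S\ge T\}$ and using Lemma 4, we obtain
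$$\liminf_{\delta\to0}\Sigma_T(\hat u^\delta)\ge\Sigma_T(u)+c_*\,\mathbb P^u[\Omega_O].\tag{17}$$
The constant $c_*$ does not depend on $u$.

*Step 3: density.* Let $\mathcal O\subset\mathcal U_p$ be nonempty and open, and suppose that $\Sigma^*=\sup_{\mathcal O}\Sigma_T<1$. Let $J$ be the number of balls in the cover. By truncation and lower semicontinuity, there is a bounded $u\in\mathcal O$ with
$$\Sigma_T(u)>\Sigma^*-c_*(1-\Sigma^*)/J.$$
Since $\mathbb P^u[\tau=T]=0$, some ball satisfies $\mathbb P^u[\Omega_O]\ge(1-\Sigma^*)/J$. For small $\delta$, (17) then gives a law $\hat u^\delta\in\mathcal O$ with $\Sigma_T(\hat u^\delta)>\Sigma^*$, a contradiction.

Consequently, $\{\Sigma_T>1-1/j\}$ is open and dense for all positive integers $T$ and $j$. The intersection of these sets is exactly the set of safe laws. Since $\mathcal U_p$ is complete, Baire's theorem finishes the proof. ∎
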